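# INCREMENTAL EXPECTATION-MAXIMIZATION WITH A SIMULATED E STEP: HOW MANY DRAWS FOR AN ϵ-STATIONARY POINT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gach, Fort and Moulines proved that Fast Incremental EM finds an ϵ-stationary point of a likelihood built on $n$ examples in $O(\min\{n^{2/3}\epsilon^{-1},\sqrt n\,\epsilon^{-3/2}\})$ iterations, each of which needs exact conditional expectations. Under the same assumptions, we obtain the same guarantee from
$$O\big(n+\sqrt n\,\epsilon^{-1}+q\,\epsilon^{-3/2}\big)$$
single draws of the latent variables, without computing any conditional expectation; $q$ is the dimension of the sufficient statistic. The first two terms are the cost of SPIDER-EM with an exact E step. Simulation therefore adds a cost which does not depend on $n$, whereas the published Monte Carlo version of SPIDER-EM uses $O(\sqrt n\,\epsilon^{-2})$ draws. When $q$ is at least logarithmic, we also prove that all three terms are necessary, up to logarithmic factors, for every algorithm based on such draws.

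*Index Terms*— Large Scale Learning, Non convex optimization, Expectation Maximization, Monte Carlo E step, Variance Reduction, Minimax Complexity.

## 1. INTRODUCTION

When the complete data model is an exponential family, the E step of EM [1] averages $n$ conditional expectations of a sufficient statistic. Two obstacles may arise: the average may be too long, and its terms may have no closed form. Incremental algorithms [2] deal with the first obstacle. Monte Carlo EM [3] and Stochastic Approximation (SA) EM [4] deal with the second one by simulating the latent variables.

Call a point ϵ-stationary when the mean squared norm of the EM mean field is at most ϵ there. With exact expectations, Fast Incremental EM (FIEM) reaches such a point in $O(n^{2/3}\epsilon^{-1})$ iterations after one pass over the data [5]. Gach, Fort and Moulines [6] added the bound $O(\sqrt n\,\epsilon^{-3/2})$. SPIDER-EM [7], built on the recursive estimator of [8, 9], then reduced the number of expectations to $O(n+\sqrt n\,\epsilon^{-1})$. For general smooth finite sums with a gradient oracle, this order is optimal [9, 10].

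The published bounds are much larger when the E step is simulated. Monte Carlo versions of FIEM are analyzed in [11], with the simulation error as an additional term. The closest work is 3P-SPIDER [12], which also covers biased samplers and non smooth penalties; its Monte Carlo complexity is $O(\sqrt n\,\epsilon^{-2})$. Plain SA needs $O(\epsilon^{-2})$ draws [13], under a bound on the variance across examples which is not assumed in [6].

We improve the theorem of [6] in its rate and in what it requires of the E step, and we determine the minimax number of draws under its assumptions. Section 2 introduces an SA within EM algorithm, Swap-EM. Section 3 states its convergence rate and the matching lower bound, which are proved in Sections 4 and 5.

Several ideas come from earlier work. Averaging over the exchange of two draws is the principle of infinite swapping in parallel tempering [14]. Nested reference points appear in [15], and our descent inequality reflects the mirror descent view of EM [16]. The order $\epsilon^{-3/2}$ is known to be optimal in stochastic optimization with mean-square smooth gradients or with Hessian-vector products [9, 17, 18]. Those lower bounds choose the noise freely. They do not apply here, where the likelihood of an example determines the law of its draws. Our hard models use the chain principle of [19] and, for the term $\sqrt n\,\epsilon^{-1}$, the idea of [10] of hiding information in a weak bias shared by all the examples.

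## 2. INCREMENTAL EM ALGORITHMS

The problem is to minimize over $\Theta$ the function $F=n^{-1}\sum_{i=1}^n\mathcal L_i+\mathsf R$, where
$$\mathcal L_i(\theta)=-\log\int_{\mathsf Z}h_i(z)\exp\big(\langle s_i(z),\phi(\theta)\rangle-\psi(\theta)\big)\,\mu(\mathrm dz).$$
The posterior density $p_i(\cdot;\theta)$ is the normalized integrand. The following assumptions are those of [6].

**A1** *The set $\Theta\subseteq\mathbb R^d$ is open and $\mu$ is σ-finite. The real functions $\mathsf R$, $\psi$, $h_i\ge0$ and the $\mathbb R^q$-valued functions $\phi$, $s_i$ are measurable. Every $\mathcal L_i$ is finite on $\Theta$.*

**A2** *The posterior means $\bar s_i(\theta)=\int s_i\,p_i(\cdot;\theta)\,\mathrm d\mu$ exist. For each $s\in\mathbb R^q$, the function $\psi+\mathsf R-\langle s,\phi\rangle$ has exactly one minimizer $\mathsf T(s)$.*

Write $\bar s=n^{-1}\sum_i\bar s_i$, $\ h(s)=\bar s\circ\mathsf T(s)-s$ and $V=F\circ\mathsf T$.

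**A3** *The maps $\phi,\psi,\mathsf R,\mathsf T$ are $C^1$. The Jacobian $B(s)$ of $\Phi=\phi\circ\mathsf T$ is symmetric, with eigenvalues in $[v_{\min},v_{\max}]\subset(0,\infty)$. Each $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz, and $Bh$ is $L_{\dot V}$-Lipschitz.*

Set $L^2=n^{-1}\sum_iL_i^2$, taken positive, and $\kappa=v_{\max}/v_{\min}$.

### 2.1. EM in the statistic space

EM iterates $s\mapsto s+h(s)$. We record some consequences of the assumptions.

By A3, $\Phi$ is the gradient of a strongly convex function. It is therefore a bijection of $\mathbb R^q$, with a $v_{\min}^{-1}$-Lipschitz inverse. By A1, the function
$$A_i(\eta)=\log\int h_i\,e^{\langle s_i,\eta\rangle}\,\mathrm d\mu$$
is then finite on all of $\mathbb R^q$, hence smooth and convex. Its gradient and Hessian at $\phi(\theta)$ are the posterior mean and covariance of $s_i$. Since $\nabla A_i=\bar s_i\circ\mathsf T\circ\Phi^{-1}$,
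$$\lambda_i\overset{\rm def}=\sup_\eta\|\nabla^2A_i(\eta)\|\le L_i/v_{\min}.\tag{1}$$
The first order condition for $\mathsf T(s)$ shows that $(\psi+\mathsf R)\circ\mathsf T$ has gradient $B(s)s$. Thus
$$V=(\psi+\mathsf R)\circ\mathsf T-\frac1n\sum_iA_i\circ\Phi,\qquad\nabla V=-Bh.\tag{2}$$

### 2.2. A swap estimator of the increments

A *call* to example $i$ at $\theta$ returns $s_i(Z)$ for a fresh draw $Z\sim p_i(\cdot;\theta)$. Set $\sigma_i^2=\sup_\eta\operatorname{Tr}\nabla^2A_i(\eta)$.

To include the setting of [6], any subset of the examples may be declared *explicit*. A call to an explicit example returns $\bar s_i(\theta)$, and we then set $\sigma_i=0$. By (1),
$$\sigma^2\overset{\rm def}=\Big(\frac1n\sum_i\sigma_i^4\Big)^{1/2}\le\frac{qL}{v_{\min}},\tag{3}$$
so no variance assumption has to be added.

Given $s,s'$, pick an example uniformly at random. Call it at $\mathsf T(s)$ and, independently, at $\mathsf T(s')$, and denote the answers by $X$ and $X'$. If the example is explicit, set $\Xi(s,s')=X'-X$. Otherwise set
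$$\Xi(s,s')=(X'-X)\,\tanh\Big(\tfrac12\big\langle\Phi(s')-\Phi(s),\,X'-X\big\rangle\Big).\tag{4}$$
This formula needs no normalizing constant, no derivative and no coupling of the two samplers.

### 2.3. The Swap-EM algorithm

Set $\rho=\lceil(1+8\kappa v_{\max}\sigma^2/L)^{1/2}\rceil$. From an integer $k_1\ge1$, define two longer periods
$$k_2=\rho k_1,\qquad k_3=k_2\lceil\sqrt n/k_2\rceil .$$

**Algorithm 1: Swap-EM**

**Data:** $K_{\max}$, $k_1$, $\widehat S^0\in\mathbb R^q$, $\gamma>0$.
**Result:** the sequence $\widehat S^k$, $k=0,\dots,K_{\max}$.

For $k=0,\dots,K_{\max}-1$:

1. If $k_3\mid k$, call each example $\lceil k_2^2/n\rceil$ times at $\mathsf T(\widehat S^k)$, and let $\widetilde S^k$ be the mean of the answers.
2. Otherwise, choose a parent index and a batch size by
$$(\pi(k),b_k)=\begin{cases}(k-k_2,\ k_2k_3)&\text{if }k_2\mid k,\\ (k_2\lfloor k/k_2\rfloor,\ k_2^2)&\text{if }k_1\mid k\text{ and }k_2\nmid k,\\ (k-1,\ \rho k_2)&\text{if }k_1\nmid k.\end{cases}$$
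Let $\widetilde S^k$ be $\widetilde S^{\pi(k)}$ plus the mean of $b_k$ independent copies of $\Xi(\widehat S^{\pi(k)},\widehat S^k)$.
3. Set $\widehat S^{k+1}=\widehat S^k+\gamma(\widetilde S^k-\widehat S^k)$.

The algorithm performs one M step per iteration and stores a bounded number of vectors, where FIEM stores $n$.

## 3. SWAP-EM: NON ASYMPTOTIC CONVERGENCE RATES

Let $K$ be uniform on $\{0,\dots,K_{\max}-1\}$ and independent of the run. As in [6], we control
$$\mathsf E_0=\mathbb E\|\nabla V(\widehat S^K)\|^2,\qquad\mathsf E_1=\mathbb E\|h(\widehat S^K)\|^2,\qquad\mathsf E_2=\mathbb E\|\widetilde S^K-\bar s\circ\mathsf T(\widehat S^K)\|^2,$$
in terms of $\Delta V=\mathbb E[V(\widehat S^0)-V(\widehat S^{K_{\max}})]$.

Proposition 1 shows that the simulation noise of (4) vanishes with the length of the increment, and stays bounded for long increments. The three periods of Swap-EM exploit both properties.

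**Proposition 1** *Assume A1 to A3. For all $s,s'$, we have $\mathbb E\,\Xi(s,s')=\bar s\circ\mathsf T(s')-\bar s\circ\mathsf T(s)$ and*
$$\mathbb E\|\Xi(s,s')\|^2\le\min\big\{\rho^2L^2\|s'-s\|^2,\ \ L^2\|s'-s\|^2+2\sigma^2\big\}.$$

**Proposition 2** *Assume A1 to A3, and run Swap-EM with $\gamma=1/(4\max\{1,L\sqrt\kappa\})$. For all $n,k_1,K_{\max}\ge1$,*
$$v_{\max}^{-2}\mathsf E_0\le\mathsf E_1+\kappa\mathsf E_2\le\frac{2\,\Delta V}{\gamma v_{\min}K_{\max}}+\frac{10\kappa\sigma^2}{k_2^2}.$$
*The number of calls is at most $n+k_2^2+K_{\max}(3\sqrt n+7\rho k_2)$.*

Neither result uses $L_{\dot V}$, and both hold with upper bounds in place of $L$ and $\sigma$.

To deduce a complexity, let $\Delta>0$ bound $V(\widehat S^0)-\inf V$, let $\epsilon\le1$, and take
$$K_{\max}=\Big\lceil\frac{4\Delta}{\gamma v_{\min}\epsilon}\Big\rceil,\qquad k_1=\max\Big\{1,\Big\lceil\frac\sigma\rho\sqrt{20\kappa/\epsilon}\Big\rceil\Big\}.$$
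Then $\mathsf E_1\le\epsilon$. Moreover $\rho=O(1+\sigma)$ and $k_2\le\rho+\sigma\sqrt{20\kappa/\epsilon}$. Swap-EM therefore uses $O(1/\epsilon)$ M steps and
$$N=O\Big(n+\frac{\sqrt n}\epsilon+\frac{\sigma+\sigma^2}{\epsilon^{3/2}}\Big)=O\Big(n+\frac{\sqrt n}\epsilon+\frac q{\epsilon^{3/2}}\Big)\tag{5}$$
calls. The constants depend only on $L,v_{\min},v_{\max},\Delta$. For fixed $q$, the comparison is as follows.

| Algorithm | A call returns | Order of the number of calls |
|---|---|---|
| FIEM [6] | an expectation | $n+\min\{n^{2/3}\epsilon^{-1},\sqrt n\,\epsilon^{-3/2}\}$ |
| SPIDER-EM [7] | an expectation | $n+\sqrt n\,\epsilon^{-1}$ |
| 3P-SPIDER [12] | a draw | $\sqrt n\,\epsilon^{-2}$ (leading term) |
| Swap-EM | a draw | $n+\sqrt n\,\epsilon^{-1}+\epsilon^{-3/2}$ |

If all the examples are explicit, then $\sigma=0$ and (5) has the order of SPIDER-EM; we claim no gain over [7] in that case. The new fact is that single draws achieve this same order whenever $\epsilon\ge q^2/n$, and that the extra term at smaller ϵ is free of $n$.

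Exact sampling is not essential. Suppose that each draw is, given the past, within total variation distance $1/(4N)$ of its target. Coupling with the exact run and Markov's inequality give $\|h(\widehat S^K)\|^2\le4\epsilon$ with probability at least $1/2$.

We now turn to optimality. A *sampling algorithm with budget $N$* knows $n,\Theta,\phi,\psi,\mathsf R$. It makes at most $N$ adaptive calls, with no explicit example, and returns a point $\widehat S$. It may be randomized, and its other computations are unrestricted.

Let $\mathcal M(n,q,C_\star)$ be the set of models with $\Theta=\mathsf Z=\mathbb R^q$, Lebesgue measure $\mu$, $s_i(z)=z$, $\phi(\theta)=\theta$ and $\psi(\theta)=\|\theta\|^2/2$, which satisfy A1 to A3 with
$$L_i,\quad L_{\dot V},\quad v_{\max},\quad v_{\min}^{-1},\quad V(0)-\inf V\quad\le\ C_\star .$$

**Proposition 3** *There are universal constants $C_\star,C$ with the following property. Let $n\ge1$, $\epsilon\le1/10$ and $\Lambda=\log(nq/\epsilon)$, and suppose that $q\ge C\Lambda$ and $C\Lambda^8\epsilon\le1$. If a sampling algorithm with budget $N$ satisfies $\mathbb E\|h(\widehat S)\|^2\le\epsilon$ on every model of $\mathcal M(n,q,C_\star)$, then*
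$$N\ge\frac1{C\Lambda^{12}}\Big(n+\frac{\sqrt n}\epsilon+\frac q{\epsilon^{3/2}}\Big).$$

Hence (5) is minimax optimal jointly in $n$, $q$ and ϵ, up to logarithmic factors. Proposition 3 does not address bounded $q$, nor the dependence upon $\Delta$ and the constants of A3.

## 4. PROOFS OF THE UPPER BOUNDS

### 4.1. Proof of Proposition 1

Condition on the selected example $i$. We show that $\Xi$ has mean $\bar s_i\circ\mathsf T(s')-\bar s_i\circ\mathsf T(s)$ and that
$$\mathbb E\|\Xi\|^2\le L_i^2\|s'-s\|^2+\sigma_i^2\min\{2,8r^2\},\tag{6}$$
where $\zeta=\Phi(s')-\Phi(s)$ and $r=\sqrt{\lambda_i}\|\zeta\|$. Both claims are clear if $i$ is explicit or if $r=0$, so we exclude these cases.

Set $Y=X'-X$ and $a=\langle\zeta,Y\rangle/2$. Let $\mathbb E_0$ refer to two independent draws at the natural parameter $\bar\eta=(\Phi(s)+\Phi(s'))/2$. Under $\mathbb E_0$, $Y$ is symmetric. The true law of $(X,X')$ has density $e^a/c$ with respect to this law, where $c=\mathbb E_0\cosh a\ge1$. By symmetry,
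$$\mathbb E\,\Xi=c^{-1}\mathbb E_0[Y\tanh a\,\cosh a]=c^{-1}\mathbb E_0[Y\sinh a]=\mathbb EY .$$

Next, $\mathbb E\|\Xi\|^2\le\mathbb E\|Y\|^2\le L_i^2\|s'-s\|^2+2\sigma_i^2$, which proves (6) for $r>1$. For $r\le1$, the power series of $\cosh$ gives
$$\tanh^2a\,\cosh a\le2(\cosh a-1)\le2r^2\cosh(a/r).$$
Set $w=\zeta/(2r)$, so that $\|w\|^2=1/(4\lambda_i)$. By symmetry again,
$$\mathbb E\|\Xi\|^2\le2r^2\,\mathbb E_0\big[\|Y\|^2e^{\langle w,Y\rangle}\big]=2r^2\,e^{A_i(\bar\eta+w)+A_i(\bar\eta-w)-2A_i(\bar\eta)}\ \mathbb E_w\|Y\|^2,$$
where $\mathbb E_w$ refers to independent draws at $\bar\eta-w$ and $\bar\eta+w$. The exponent is at most $\lambda_i\|w\|^2=1/4$. Since $\lambda_i\le\sigma_i^2$,
$$\mathbb E_w\|Y\|^2\le2\sigma_i^2+4\lambda_i^2\|w\|^2\le3\sigma_i^2 .$$
As $6e^{1/4}<8$, (6) follows.

It remains to average over $i$. By (1), $r^2\le L_i\kappa v_{\max}\|s'-s\|^2$. By the Cauchy–Schwarz inequality, $n^{-1}\sum_i\sigma_i^2\le\sigma^2$ and $n^{-1}\sum_i\sigma_i^2L_i\le\sigma^2L$. These give the two bounds. ∎

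### 4.2. Proof of Proposition 2

Set $\widehat h^k=\widetilde S^k-\widehat S^k$ and $e_k=\widehat h^k-h(\widehat S^k)$. By induction, all the variables are square integrable. Sums over $k$ run from $0$ to $K_{\max}-1$. Put
$$d_k=\mathbb E\|\widehat S^{k+1}-\widehat S^k\|^2,\qquad\mathcal D=\sum_kd_k=\gamma^2\sum_k\mathbb E\|\widehat h^k\|^2 .$$

*Estimation error.* Let $\xi_k=e_k$ if $k_3\mid k$, and $\xi_k=e_k-e_{\pi(k)}$ otherwise. By Proposition 1, the $\xi_k$ are martingale increments. The error $e_k$ is the sum of the $\xi_j$ along the chain $k,\pi(k),\pi(\pi(k)),\dots$, which ends at a multiple of $k_3$. Hence
$$\sum_k\mathbb E\|e_k\|^2=\sum_jc_j\,\mathbb E\|\xi_j\|^2,$$
where $c_j$ is the number of chains containing $j$. We always have $c_j\le k_3$, and $c_j\le k_1$ if $k_2\nmid j$. Also,
$$\mathbb E\|\widehat S^j-\widehat S^{\pi(j)}\|^2\le k_2\sum_{\pi(j)\le l<j}d_l .$$
There are four kinds of indices $j$.

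- If $k_1\nmid j$, the first bound of Proposition 1 gives $\mathbb E\|\xi_j\|^2\le L^2d_{j-1}/k_1$. These indices contribute at most $L^2\mathcal D$.
- At most $K_{\max}/k_1$ indices satisfy $k_1\mid j$ and $k_2\nmid j$, and each $l$ lies in at most $k_2/k_1$ of their intervals $[\pi(j),j)$. By the second bound, they contribute at most $L^2\mathcal D+2\sigma^2K_{\max}/k_2^2$.
- At most $K_{\max}/k_2$ indices satisfy $k_2\mid j$ and $k_3\nmid j$, and their intervals are disjoint. They also contribute at most $L^2\mathcal D+2\sigma^2K_{\max}/k_2^2$.
- If $k_3\mid j$, then $\mathbb E\|\xi_j\|^2\le\sigma^2/k_2^2$. Each chain contains exactly one such index.

Altogether,
$$\sum_k\mathbb E\|e_k\|^2\le3L^2\mathcal D+5\sigma^2K_{\max}/k_2^2.\tag{7}$$

*Descent.* Write $s=\widehat S^k$, $\widehat h=\widehat h^k$, $u_t=s+t\gamma\widehat h$ and $\bar B=\int_0^1B(u_t)\,\mathrm dt$, and let $\|u\|_{\bar B}^2=\langle u,\bar Bu\rangle$. By (2) and the convexity of the $A_i$,
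$$\begin{aligned}V(u_1)-V(s)&\le\gamma\int_0^1\big\langle u_t-\bar s\circ\mathsf T(s),\,B(u_t)\widehat h\big\rangle\,\mathrm dt\\&\le\gamma^2\|\widehat h\|_{\bar B}^2-\gamma\langle h(s),\bar B\widehat h\rangle\\&=\frac\gamma2\Big(\|e_k\|^2_{\bar B}-\|h(s)\|^2_{\bar B}-(1-2\gamma)\|\widehat h\|^2_{\bar B}\Big).\end{aligned}$$
Since $\gamma\le1/4$, summation gives
$$\sum_k\mathbb E\|h(\widehat S^k)\|^2+\frac12\sum_k\mathbb E\|\widehat h^k\|^2\le\frac{2\Delta V}{\gamma v_{\min}}+\kappa\sum_k\mathbb E\|e_k\|^2 .$$
Add $\kappa\sum_k\mathbb E\|e_k\|^2$ to both sides and apply (7) on the right. As $6\kappa L^2\gamma^2\le1/2$, the terms in $\widehat h^k$ can be dropped. This bounds $\mathsf E_1+\kappa\mathsf E_2$, and the bound on $\mathsf E_0$ follows from (2).

*Cost.* Step 1 uses at most $(n+k_2^2)(1+K_{\max}/k_3)$ calls. Step 2 uses at most $2K_{\max}(k_3+2\rho k_2)$ calls. We conclude with $\max\{k_2,\sqrt n\}\le k_3\le k_2+\sqrt n$. ∎

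## 5. PROOF OF THE LOWER BOUND

Set $D=\lceil C_0\sqrt\Lambda\rceil$, where $C_0$ is a large universal constant; $C$ is chosen after $C_0$. In this section, the constants in $O(\cdot)$ are universal and independent of $C_0$. Derivatives are measured in operator norm. The variables $Z,Z'$ are independent standard Gaussians of the appropriate dimension, with density $\varphi$.

### 5.1. Location models, and the term $n$

Call a positive finite function $W$ *admissible* if $W=\varphi*w$ with $w\ge0$. Given admissible $W_i$, the choice $h_i=w_i\varphi$ yields
$$\mathcal L_i=-\log W_i,\qquad p_i(z;\theta)\propto w_i(z)\varphi(z-\theta),\qquad\bar s_i(\theta)=\theta+\nabla\log W_i(\theta).$$
Let $\mathsf R$ be smooth, convex and minimal at $0$. Then $\mathsf T=(\mathrm I+\nabla\mathsf R)^{-1}$, and
$$B=(\mathrm I+\nabla^2\mathsf R\circ\mathsf T)^{-1},\qquad h=-\nabla F\circ\mathsf T,\qquad\mathsf T(0)=0.$$
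The model thus belongs to $\mathcal M(n,q,C_\star)$, for a universal $C_\star$, as soon as
$$\|\nabla^2\log W_i\|,\quad\|\nabla^2\mathsf R\|,\quad\|\nabla^3\mathsf R\|\,\|\nabla F\|,\quad F(0)-\inf F\quad\text{are all }O(1).\tag{8}$$
We identify the output $\widehat S$ with the point $\mathsf T(\widehat S)$. A model in a dimension smaller than $q$ is extended by adding coordinates on which $W_i$ and $\mathsf R$ do not depend. The draws carry no information in these coordinates.

For the term $n$, pick $i_\star$ and $a\in\{\pm1\}$ uniformly and independently. Take $\mathsf R=\|\theta\|^2/2$, $W_{i_\star}=e^{na\theta_1}$, and $W_i=1$ for $i\ne i_\star$. Then $F=\|\theta\|^2/2-a\theta_1$ and (8) holds. If $N\le n/2$, the example $i_\star$ is never called with probability at least $1/2$, and on this event the output is independent of $a$. The mean of $\|\nabla F\|^2$ at the output is then at least $1/2$. Hence
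$$N>n/2.\tag{9}$$

### 5.2. A landscape with hidden keys

Let $m\ge D^2$ and $e^{-D^2/20}\le\delta\le D^{-8}$. Set
$$\beta=D\delta,\qquad\tau=D^4\delta,\qquad J=\lfloor1/(2D\tau)\rfloor .$$
Write $x=(t,y^0,y^1)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$ and $y_j=y^{j\bmod2}$. The *keys* $a_1,\dots,a_J$ belong to $\{\pm D/\sqrt m\}^m$. Set $r_j=\|y_j-a_j\|$ and $r_0=0$. We say that $x$ *hits* $a_j$ if $r_j\le D/2$.

Let $\omega_j:\mathbb R^m\to\mathbb R$ be smooth functions satisfying the following condition.

**(W)** *The function $\beta\omega_j$ and its first two derivatives are bounded by $1/4$. On $\{\|y\|\le2D\}$, the function $\omega_j(y)-\langle y,a_j\rangle$ and its gradient are $O(D^{-2})$.*

Define
$$G_j=e^{-r_j^2/4},\qquad\widetilde G_j=e^{-r_j^2/(18D^2)},\qquad H_j=e^{-\beta(\|y_j\|^2+D^2)/2}\big(1+\beta\omega_j(y_j)\big),$$
$$P_{2j-1}=G_{j-1}H_j,\qquad P_{2j}=G_j\widetilde G_{j-1}\qquad(1\le j\le J).$$
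The factor $H_j$ gives a weak pull toward $a_j$. It is felt only when the other block of coordinates is close to $a_{j-1}$.

The coordinate $t$ selects the active term. Let $I_1=(-\infty,D]$ and $I_l=((l-1)D,lD]$ for $2\le l\le2J$. Set
$$\alpha_l(t)=e^{\tau t}\,\mathbb P(t+Z\in I_l),\qquad U=\sum_{l=1}^{2J}\alpha_l(t)P_l .$$
We have $\alpha_l=\varphi*f_l$, where $f_l(z)=e^{\tau z-\tau^2/2}\mathbf 1_{I_l}(z-\tau)$ and $\sum_lf_l\le3$. Hence $0\le U\le4$, and $\nabla U$, $\nabla^2U$ are $O(1)$.

Let $U^{(j)}$ be the same sum restricted to $l\le2j-1$. It involves $a_j$ only through $\omega_j$, and it involves no later key. Each omitted term has a factor $G_{j'}$ with $j'\ge j$.

Finally, fix a smooth convex function $g$ with $g=0$ on $[0,1]$ and $g'=1$ on $[2,\infty)$, and set
$$\Gamma(x)=\frac\tau{20}\sqrt{1+t^2}+D^2g(\|y^0\|/D)+D^2g(\|y^1\|/D).$$
This function is convex, minimal at $0$, and independent of the keys. Its derivative of order $k$ is $O(D^{2-k})$ for $k=1,2,3$.

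**Lemma 4** *Assume (W). If $\|c\nabla U(x)-\nabla\Gamma(x)\|\le\delta$ for some $c\in[1/5,1]$, then $x$ hits $a_J$.*

*Proof.* If $\|y^b\|\ge2D$, then $\|\nabla_{y^b}\Gamma\|=D$, which is impossible since $\nabla U=O(1)$. So $\|y^0\|,\|y^1\|\le2D$, and every $r_j$ is at most $3D$.

Suppose first that $t\ge(2J-\frac12)D$. The terms $l<2J$ contribute $O(e^{-D^2/10})$ to $\partial_tU$. If $x$ does not hit $a_J$, the last term contributes $O(e^{-D^2/16})$. This contradicts $\partial_t\Gamma\ge\tau/30$. It remains to exclude the smaller values of $t$.

*Two simplifications.* By (W), replacing every $H_j$ with $e^{-\beta r_j^2/2}$ changes $\nabla U(x)$ by $O(\beta D^{-2}+\beta^2D^4)=O(\delta/D)$. We make this replacement, so that $1-O(\beta D^2)\le H_j\le1$.

Next, up to a Gaussian tail error $O(e^{-D^2/10})$ in the gradient, $U$ equals $e^{\tau t}M$. Here $M=P_1$ if $t\le D/2$. If $|t-lD|\le D/2$ with $1\le l<2J$, then
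$$M=(1-\lambda)P_l+\lambda P_{l+1},\qquad\lambda=\mathbb P(t+Z>lD).$$
We therefore have $\|c\nabla(e^{\tau t}M)-\nabla\Gamma\|\le2\delta$.

If $t\le D/2$, the $t$-component is $c\tau e^{\tau t}P_1-\frac\tau{20}t/\sqrt{1+t^2}$. Considering $t\le-1$ and $t\ge-1$ separately shows that it exceeds $\tau/30$, a contradiction.

Now let $|t-lD|\le D/2$. Then $ce^{\tau t}\in[1/5,3]$ and $t/\sqrt{1+t^2}\in[0.99,1]$. The $t$-component gives
$$\frac1{70}\le M+\frac{\partial_tM}\tau\le\frac13.\tag{10}$$
The gradient $\nabla_{y_j}\Gamma$ is a nonnegative multiple of $y_j$ and vanishes for $\|y_j\|\le D=\|a_j\|$. Thus $\langle\nabla_{y_j}\Gamma,y_j-a_j\rangle\ge0$. Consequently, whenever $M$ depends on the block $y_j$ only through $r_j$, in which it decreases,
$$|\partial M/\partial r_j|\le10\delta.\tag{11}$$
We also use $0\le\lambda'\le\min\{1/2,D\lambda\}$, which follows from the Mills ratio bound $\varphi(u)\le(1+|u|)\,\mathbb P(Z\le u)$.

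*Case $l=2j$.* Here $M=G_j[(1-\lambda)\widetilde G_{j-1}+\lambda H_{j+1}]$, and both $\widetilde G_{j-1}$ and $H_{j+1}$ lie in $[0.6,1]$. Hence $|\partial_tM|\le M$, and (10) gives $M\ge\tau/140$. By (11), $r_jM\le20\delta$. So $r_j=O(D^{-4})$ and $M\ge1/2$. Moreover
$$\partial_tM\ge-(1-H_{j+1})\ge-O(\tau/D).$$
This contradicts the upper bound in (10).

*Case $l=2j-1$.* Applying (11) to both blocks gives
$$\beta r_jM\le10\delta,\qquad r_j\lambda P_{2j}\le20\delta,\qquad r_{j-1}M\le90D^2\delta.\tag{12}$$
The last inequality is trivial for $j=1$. Since $\partial_tM\le D\lambda P_{2j}$, (10) implies that either $M\ge1/140$ or $M\ge\lambda P_{2j}\ge\tau/(140D)$. In both cases, (12) gives $r_j,r_{j-1}=O(1/D)$. Hence $P_l$, $P_{l+1}$ and $M$ are at least $0.9$.

Using (12) again, $\lambda r_j=O(\delta)$ and $r_{j-1}=O(D^2\delta)$. Therefore
$$\partial_tM\ge-\lambda'(1-P_{2j})\ge-D\lambda(r_j^2+r_{j-1}^2)\ge-O(\tau/D^2),$$
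which again contradicts (10). ∎

### 5.3. The keys are found one at a time

Let $\mathcal X_1,\dots,\mathcal X_J$ be independent random elements, where $\mathcal X_j$ includes a uniformly distributed key $a_j$. Consider a sampler $\mathcal O$ which depends on all of them, and samplers $\mathcal O_j$ which depend only on $\mathcal X_1,\dots,\mathcal X_j$. A query is a pair $(i,x)$. For some $\iota,\upsilon>0$, set $N_0=\lfloor m/(200\iota)\rfloor$ and assume the following.

- **(a)** If $x$ hits none of $a_j,\dots,a_J$, the answers of $\mathcal O$ and $\mathcal O_j$ are within total variation distance $\upsilon$.
- **(b)** Fix $\mathcal X_1,\dots,\mathcal X_{j-1}$ and a strategy making $N_0$ adaptive queries to $\mathcal O_j$. Given $a_j$, the law of the answers has Kullback–Leibler divergence at most $N_0\iota$ from a reference law which does not depend on $a_j$.
- **(c)** $m\ge250$, $\ 1\le N_0\le e^{m/16}$, and $JN_0(Je^{-m/8}+\upsilon)\le1/4$.

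**Lemma 5** *If $N+1\le JN_0/2$, the output of an algorithm making $N$ queries to $\mathcal O$ hits $a_J$ with probability at most $3/8$.*

*Proof.* Condition on the internal randomness of the algorithm, and count its output as a last query. To hit a key, a point must have the wrong sign in at most $m/4$ coordinates. By Hoeffding's inequality, a point independent of the key hits it with probability at most $e^{-m/8}$.

Define an auxiliary run with a *level*, initially $1$. When a query issued at level $j$ hits $a_j$, level $j$ ends: the run stops if $j=J$, and moves to level $j+1$ otherwise. Each query is answered by $\mathcal O_{j'}$, where $j'$ is the level after this update.

Call a *skip* a query which hits some $a_j$ but is issued at a level smaller than $j$. The run up to the opening of level $j$ is independent of $\mathcal X_j$. So a skip occurs with probability at most $(N+1)Je^{-m/8}$. Before the first skip, (a) applies to every answer. By (c), we can couple the true and auxiliary runs so that, outside an event of probability $1/8$, there is no skip and they agree until the auxiliary run stops. In that case, the output can hit $a_J$ only if all the levels end.

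Call level $j$ *short* if it ends within the first $N_0$ queries issued at that level. Condition on $\mathcal X_1,\dots,\mathcal X_{j-1}$ and on the past at its opening, and let $p$ be the probability that it is short. To compute $p$, we may let $\mathcal O_j$ give the next $N_0$ answers regardless of hits. Under the reference law of (b), one of the resulting $N_0$ queries hits $a_j$ with probability at most $N_0e^{-m/8}\le e^{-m/16}$. The data processing inequality yields
$$pm/16\le N_0\iota+\log2,$$
so $p\le1/8$.

If all the levels end within $JN_0/2$ queries, at least $J/2$ of them are short. By Markov's inequality, this has probability at most $1/4$. ∎

In both applications below, $N_0\ge1$, $\ J,N_0\le e^\Lambda$ and $\upsilon=O(e^{\Lambda-D^2/32})$. Since $m\ge D^2\ge C_0^2\Lambda$, condition (c) holds when $C_0$ is large.

### 5.4. The term $q\epsilon^{-3/2}$

Take $m=\lfloor(q-1)/2\rfloor$ and $\delta=2\sqrt\epsilon$; the hypotheses of Proposition 3 allow these values. Set $\theta=x$, $\ \mathcal X_j=a_j$ and
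$$\omega_j(y)=D^4\sin\big(\langle y,a_j\rangle/D^4\big),\qquad W_i=1+U\ \text{ for all }i,\qquad\mathsf R=\Gamma .$$
A Taylor expansion gives (W), and (8) follows from the bounds on $U$ and $\Gamma$.

*Admissibility.* For $0\le b<1$, set
$$w_b(z)=(1-b)^{-m/2}\exp\Big(-\frac{b\|z\|^2}{2(1-b)}\Big).$$
Then $w_b(z)\varphi(z-y)$ equals $e^{-b\|y\|^2/2}$ times the density of $\mathcal N((1-b)y,(1-b)\mathrm I)$. By translation, $G_j$ and $\widetilde G_j$ are admissible. With $u_j=a_j/((1-\beta)D^4)$, the function $H_j$ is the convolution of $\varphi$ with
$$e^{-\beta D^2/2}\,w_\beta(z)\Big(1+\beta D^4e^{(1-\beta)\|u_j\|^2/2}\sin\langle z,u_j\rangle\Big).\tag{13}$$
The last factor is $1+O(D^5\delta)$, hence positive. Sums and tensor products preserve admissibility, so $1+U$ and $1+U^{(j)}$ are admissible. Let $\mathcal O$ and $\mathcal O_j$ be their posterior samplers.

*Conditions (a) and (b).* The posterior is a mixture, in which the terms omitted from $U^{(j)}$ have total weight $(U-U^{(j)})/(1+U)$. This gives (a) with $\upsilon=4e^{-D^2/16}$.

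For (b), take as reference the sampler $\mathcal O_j$ with $\omega_j$ replaced by $0$. By (13), the ratio of the two posterior densities is $1+O(D^5\delta)$, uniformly in the query and the answer. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is $O(D^{10}\delta^2)$. By the chain rule, (b) holds with $\iota$ a universal multiple of $D^{10}\delta^2$.

*Conclusion.* Suppose that $N+1\le JN_0/2$. By Lemma 5, for some choice of the keys, the output misses $a_J$ with probability at least $1/2$. On this event, Lemma 4 with $c=1/(1+U)$ gives $\|\nabla F\|^2>4\epsilon$. This contradicts the guarantee of the algorithm. Hence, for a universal $c_1>0$,
$$N\ge c_1D^{-15}\,q\,\epsilon^{-3/2}.\tag{14}$$

### 5.5. The term $\sqrt n\,\epsilon^{-1}$

We prove that, for a universal $c_2>0$,
$$N\ge c_2D^{-24}\sqrt n/\epsilon.\tag{15}$$
This follows from (14) if $n\epsilon<1$, and from (9) if $\epsilon\sqrt n>D^{-17}$. Assume that neither holds, so that $\sqrt n\ge D^{17}$. Take
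$$m=D^2,\quad\delta=D^9\epsilon\sqrt n,\quad\varsigma=D^5/\sqrt n,\quad\nu=\lceil60D^2\delta\sqrt n\rceil,\quad\ell=D^3 .$$
Then $\sqrt\epsilon\le\delta\le D^{-8}$, $\ \delta\sqrt n\ge1$ and $\nu\le61D^2\delta\sqrt n\le\sqrt n$. The keys have entries $\pm1$.

*Noisy keys.* Given $a_j$, draw vectors $a_{ij}\in\{\pm1/\varsigma\}^m$, $1\le i\le n$, with independent entries. Each entry has the sign of the corresponding entry of $a_j$ with probability $(1+\varsigma)/2$. Set $\mathcal X_j=(a_j,a_{1j},\dots,a_{nj})$.

Define $U_i$ and $U_i^{(j)}$ like $U$ and $U^{(j)}$, with $\omega_j$ replaced by
$$\omega_{ij}(y)=D^4\sum_{b=1}^m(a_{ij})_b\,\sin\big((y)_b/D^4\big),$$
where $(\cdot)_b$ denotes the $b$-th entry.

Let $\mathcal G$ be the event that, for all $j$, each entry of $n^{-1}\sum_ia_{ij}-a_j$ is at most $D^{-4}$ in absolute value. By Hoeffding's inequality,
$$\mathbb P(\mathcal G^c)\le2Jm\,e^{-D^2/2}\le1/8 .$$
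On $\mathcal G$, a Taylor expansion shows that the functions $n^{-1}\sum_i\omega_{ij}$ satisfy (W). Lemma 4 then applies to $\bar U=n^{-1}\sum_iU_i$.

*Admissibility.* We build models whose log-likelihoods are nearly the $U_i$. The function $\beta\omega_{ij}$ and its first two derivatives are bounded by $D^2\delta\sqrt n$. So $\nabla U_i$ and $\nabla^2U_i$ are $O(\nu)$.

Each $U_i$ extends to an entire function. We have $|\varphi(t+\mathbf it')|=\varphi(t)e^{t'^2/2}$, the analogous identity for the other Gaussian factors, and $|\sin(u+\mathbf iv)|\le e^{v^2/2}$. For real $x,x'$, these give
$$\begin{aligned}|U_i(x+\mathbf ix')|,\ \ |U_i^{(j)}(x+\mathbf ix')|&\le\tfrac\nu{10}\,e^{\|x'\|^2/2},\\ |(U_i-U_i^{(j)})(x+\mathbf ix')|&\le\tfrac\nu{10}\,e^{\|x'\|^2/2}\max_{j'\ge j}G_{j'}(x).\end{aligned}\tag{16}$$
Let $\mathrm e_m(u)=\sum_{k=0}^mu^k/k!$, and define
$$\widetilde W_i(z)=\mathrm e_m\big(U_i(z/\ell)/\nu\big),\qquad\widetilde w_i(z)=\mathbb E\,\widetilde W_i(z+\mathbf iZ).$$
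The function $\widetilde w_i$ is real, by the symmetry of $Z$. Since
$$\mathbb E\,e^{m\|Z\|^2/(2\ell^2)}=(1-D^{-4})^{-(2m+1)/2}\le2,$$
(16) gives $|\widetilde w_i-1|\le2(e^{1/10}-1)\le1/4$.

The law of $Z'+\mathbf iZ$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore yields $\varphi*\widetilde w_i=\widetilde W_i$, so $\widetilde W_i$ is admissible.

The model is
$$W_i(\theta)=\widetilde W_i(\theta/\sqrt\nu)^\nu,\qquad\mathsf R(\theta)=\Gamma(x),\qquad x=\theta/(\ell\sqrt\nu).$$
To see that $W_i$ is admissible, take for $h_i$ the density of the image of $(\widetilde w_i\varphi)^{\otimes\nu}$ under $(z_1,\dots,z_\nu)\mapsto\nu^{-1/2}\sum_kz_k$. A posterior draw at $\theta$ is then the same normalized sum of $\nu$ independent posterior draws from $\widetilde W_i$ at $\ell x$. This defines $\mathcal O$. Replacing $U_i$ with $U_i^{(j)}$ defines $\widetilde w_i^{(j)}$ and $\mathcal O_j$.

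We have $\log W_i=\nu\log\mathrm e_m(U_i(x)/\nu)$ with $|U_i/\nu|\le1/10$. Its Hessian in $\theta$ is thus $O(\ell^{-2})$. As a function of $x$, it differs from $U_i$ by $O(\nu10^{-m})\le\delta/2$, both in value and in gradient. Hence (8) holds on $\mathcal G$. By Lemma 4 with $c=1$, on $\mathcal G$ every point which misses $a_J$ satisfies
$$\|\nabla F(\theta)\|^2\ge\frac{\delta^2}{4\ell^2\nu}\ge\frac{D\epsilon}{244}>2\epsilon.\tag{17}$$

*Conditions (a) and (b).* If $x$ misses $a_{j'}$, then
$$G_{j'}(x+Z'/\ell)\le e^{-D^2/32}\,e^{\|Z'\|^2/(4\ell^2)}.$$
Combine this with (16) and $|\mathrm e_m(u)-\mathrm e_m(u')|\le|u-u'|\,\mathrm e_{m-1}(\max\{|u|,|u'|\})$. If $x$ hits none of $a_j,\dots,a_J$, we obtain
$$\mathbb E\,\big|\widetilde w_i-\widetilde w_i^{(j)}\big|(\ell x+Z')=O(e^{-D^2/32}).$$
Both functions are at least $3/4$, so the two posteriors at $\ell x$ are within total variation distance $O(e^{-D^2/32})$. Accounting for the $\nu$ draws, (a) holds with $\upsilon=O(\nu e^{-D^2/32})$.

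A call of $\mathcal O_j$ to example $i$ depends on $\mathcal X_j$ only through $a_{ij}$. Reveal this vector at the first such call, and take uniform signs as the reference law. Each revealed vector adds at most $m\varsigma^2$ to the divergence. By the chain rule and data processing, (b) holds with $\iota=m\varsigma^2$, so that $N_0=\lfloor n/(200D^{10})\rfloor$.

*Conclusion.* Suppose that $N+1\le JN_0/2$. By Lemma 5, with probability at least $1/2$, the event $\mathcal G$ holds and the output misses $a_J$. So there is a realization in $\mathcal G$ for which the output misses $a_J$ with probability at least $1/2$. By (17), the algorithm fails on this model.

Since $J=\lfloor1/(2D^{14}\epsilon\sqrt n)\rfloor$, (15) follows. Together, (9), (14) and (15) prove Proposition 3. ∎
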